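# Necessary and sufficient conditions for linear convergence of the iterative soft thresholding algorithm with nonnegative weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an infinite-dimensional Hilbert space, the iterative soft thresholding algorithm (ISTA) is known to converge linearly when the weights of the ℓ₁ penalty are bounded away from zero. We allow arbitrary nonnegative weights, for which minimizers may have infinite support. For the usual step sizes, we show that the ISTA converges Q-linearly for all data and all initial points if and only if the problem is coercive and has a finite kernel pattern (FKP) at all data. Otherwise, suitable data and initial points make it arbitrarily slow. Coercivity alone gives norm convergence for all data, and Q-linear convergence for an open dense set of data. If only finitely many weights are zero, coercivity is also necessary for linear convergence from every initial point for even one datum. Examples exhibit exact thresholds on the weights.

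**Keywords:** Iterative soft thresholding algorithm; Linear convergence; Arbitrarily slow convergence; Vanishing weights; Error bound

**Mathematics Subject Classification:** 65K05, 46N10, 65J22

## 1 Introduction

Let $H$ be a real Hilbert space and $N\in\mathbb N\cup\{+\infty\}$. Put $\mathcal I_N:=\{k\in\mathbb N:k\le N\}$, and let $l_N^2$ be the space of real square-summable sequences indexed by $\mathcal I_N$, with unit vectors $e_k$. Given a nonzero bounded linear operator $K:l_N^2\to H$, a datum $h\in H$ and weights $\omega_k\in[0,\infty)$, we study the problem

$$\min_{u\in l_N^2}\ F(u):=\frac12\|Ku-h\|^2+p(u),\qquad p(u):=\sum_{k=1}^N\omega_k|u_k|. \tag{1.1}$$

Its solution set is denoted by $S$. A standard method for (1.1) is the iterative soft thresholding algorithm (ISTA), whose analysis in Hilbert spaces goes back to Daubechies, Defrise and De Mol [7].

**Algorithm 1.** Fix step sizes $\{s_n\}$ and a point $u^0\in l_N^2$. For $n\ge0$, set

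$$u^{n+1}:=T_n(u^n):=\mathbf S_{s_n\omega}\big(u^n-s_nK^*(Ku^n-h)\big),$$

where $(\mathbf S_{s\omega}(x))_k:=\operatorname{sign}(x_k)(|x_k|-s\omega_k)_+$.

We say that the ISTA converges *Q-linearly* if there are $u^*\in S$ and $\lambda\in(0,1)$ with $\|u^{n+1}-u^*\|\le\lambda\|u^n-u^*\|$ for all $n\ge0$. It converges *R-linearly* if $\|u^n-u^*\|=O(\lambda^n)$ for some such $u^*$ and $\lambda$. Linear rates have been studied under the two hypotheses

$$\omega_k\ge\underline\omega>0\quad\text{for any }k\in\mathcal I_N, \tag{1.2}$$

$$0<\underline s\le s_n\le\overline s<2/\|K\|^2\quad\text{for any }n\ge 0. \tag{1.3}$$

The results closest to this paper are the following.

- Hale, Yin and Zhang [10] (for $N<\infty$) and Bredies and Lorenz [6] (for $N=\infty$) obtained linear convergence under either strict complementarity or an injectivity condition. In [6] the latter is the finite basis injectivity (FBI) property, meaning that $\ker K$ contains no nonzero vector of finite support.
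- Zhang, Hu, Li and Yao [13, Theorem 1.3] weakened both conditions to the orthogonal sparsity pattern (OSP). Assuming (1.2), (1.3), $p(u^0)<\infty$ and the OSP at the limit, they proved the Q-linear inequality for all large $n$.
- For $N<\infty$, no such condition is needed. Bolte et al. [5] proved R-linear convergence, and Bello-Cruz, Li and Nghia [4] proved Q-linear convergence.
- For $N=\infty$, Garrigos, Rosasco and Villa [8, Theorem 4.8] proved linear convergence for every $K$ and $h$, under (1.2) and with a constant step size.

The infinite-dimensional proofs in [6, 8, 13] use (1.2) to show that only finitely many coordinates are active at a solution. Without (1.2) this is false, and the iterates need not stay in a finite-dimensional coordinate subspace. Yet weights that decay or vanish are natural: they describe Besov penalties of low smoothness and unpenalized components. Our aim is to determine exactly which pairs $(K,\omega)$ give linear convergence.

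Write $P_X$ for the metric projection onto a closed convex set $X$, and $E_I$ for the subspace of vectors supported in $I\subseteq\mathcal I_N$. Let

$$I_+:=\{k:\omega_k>0\},\qquad I_0:=\{k:\omega_k=0\},\qquad Z:=\ker K\cap E_{I_0}.$$

The function $F$ is invariant under translations by $Z$. With the closed convex set $D:=\{r\in H:|(K^*r)_k|\le\omega_k\text{ for all }k\}$, we associate to each $h\in H$

$$r:=P_D(h),\quad v:=K^*r,\quad J:=\{k:|v_k|=\omega_k\},\quad W:=\ker K\cap E_J. \tag{1.4}$$

Note that $I_0\subseteq J$ and $Z\subseteq W$. By Lemma 2.1 below, $r=h-Ku^*$ for every $u^*\in S$, so $J$ is the index set used in [13].

**Definition 1.1.** The pair $(K,\omega)$ is said to

(a) be *coercive* if there is $\gamma>0$ such that
$$\operatorname{dist}(x,Z)\le\gamma\big(\|Kx\|+p(x)\big)\quad\text{for any }x\in l_N^2; \tag{1.5}$$

(b) have the *finite kernel pattern* (FKP) at $h$ if each $w\in W$ has only finitely many nonzero coordinates in $I_+$;

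(c) have the *regular sign pattern* (RSP) at $h$ if $S\ne\emptyset$ and there is $\kappa>0$ such that, for any $y\in S+W$ with $\operatorname{dist}(y,S)\le1$,
$$\operatorname{dist}(y,S)\le\kappa\rho(y),\qquad \rho(y):=\Big(\sum_{k:\,v_ky_k<0}\min\{|y_k|,\omega_k\}^2\Big)^{1/2}. \tag{1.6}$$

**Remark 1.2.** (i) If $Z=\{0\}$, for instance if all weights are positive, then by homogeneity (1.5) is equivalent to $F(u)\to\infty$ as $\|u\|\to\infty$.

(ii) Under (1.2), inequality (1.5) holds with $\gamma=1/\underline\omega$. Moreover, $J$ is finite because $v\in l_N^2$, so the FKP holds at every $h$. Both properties are also automatic when $N<\infty$.

(iii) The FKP holds whenever $K$ is injective on $E_J$. It also holds when $\omega=0$, and in that case (1.5) says that $K$ has closed range.

(iv) For a coercive pair, $Z$ has finite codimension in $W$ (Lemma 2.3). Hence (1.6) is an inequality in finitely many variables.

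We also relax (1.3) to

$$0<s_n\le\frac{2}{\|K\|^2},\qquad\sum_{n=0}^\infty\tau_n=\infty,\qquad\text{where }\tau_n:=s_n(2-s_n\|K\|^2). \tag{1.7}$$

The first main result needs neither (1.2), nor the OSP, nor $p(u^0)<\infty$.

**Theorem 1.3.** *Let $(K,\omega)$ be coercive and let the step sizes satisfy (1.7).*

(a) *For any $h\in H$ and $u^0\in l_N^2$, the sequence $\{u^n\}$ converges in norm to some $u^*\in S$.*

(b) *If the RSP holds at $h$, then there is $\mu>0$, depending only on $K$, $\omega$ and $h$, such that for any $u^0\in l_N^2$ and $n\ge0$,*
$$\|u^{n+1}-u^*\|^2\le\Big(1+\frac{\mu\tau_n}{4\max\{1,\operatorname{dist}(u^0,S)\}}\Big)^{-1}\|u^n-u^*\|^2. \tag{1.8}$$
*In particular, the convergence is Q-linear under (1.3).*

(c) *The FKP at $h$ implies the RSP at $h$. The set of all $h$ at which the FKP holds is open and dense in $H$.*

By Remark 1.2(ii), this contains [13, Theorem 1.3] and the linear convergence of the iterates for (1.1) obtained in [8]. The second main result shows that, without coercivity or without the FKP, no rate at all can be guaranteed.

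**Theorem 1.4.** *Let the step sizes satisfy (1.7), let $\{\theta_n\}$ be a positive sequence tending to $0$, and put $\Theta:=\max_n\theta_n$.*

(a) *Suppose that $(K,\omega)$ is not coercive. Suppose also that either $h=0$, or $I_0$ is finite and $S\neq\emptyset$. Then there is $u^0$, with $p(u^0)<\infty$ and $\operatorname{dist}(u^0,S)\le8\Theta$, such that*
$$\operatorname{dist}(u^n,S)\ge\theta_n\quad\text{for any }n\ge0. \tag{1.9}$$

(b) *Suppose that $(K,\omega)$ is coercive and that the FKP fails at some $h_0\in H$. Then for every $u^0\in l_N^2$ there is $h\in H$, with $P_D(h)=P_D(h_0)$, such that (1.9) holds.*

Together, the two theorems give the following characterizations.

**Corollary 1.5.** *Let the step sizes satisfy (1.3).*

(a) *The ISTA converges Q-linearly for every $h$ and every $u^0$ if and only if $(K,\omega)$ is coercive and has the FKP at every $h$.*

(b) *If $I_0$ is finite, the following are equivalent:*

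- (i) *$(K,\omega)$ is coercive;*
- (ii) *for all $h$ in an open dense subset of $H$, the ISTA converges Q-linearly from every $u^0$;*
- (iii) *for at least one $h$, the ISTA converges R-linearly from every $u^0$ with $p(u^0)<\infty$.*

(c) *Let $I_0$ be finite, and fix $h$ with $S\ne\emptyset$. The ISTA converges Q-linearly, with a common factor $\lambda$, from all $u^0$ with $\operatorname{dist}(u^0,S)\le1$ if and only if $(K,\omega)$ is coercive and has the RSP at $h$.*

The initial point in Theorem 1.4(a) is specially constructed. For a noncoercive pair, we make no claim about a prescribed initial point such as $u^0=0$.

The link between quadratic growth and linear rates of the forward-backward method is well known [4, 5, 9], as is the role of the closed range condition when $\omega=0$. The contribution here is to decide when such rates hold for (1.1), and what happens when they do not. Alternatives between linear and arbitrarily slow convergence are known for linear iterations; see Bauschke, Deutsch and Hundal [3] and Badea and Seifert [1]. Theorem 1.4(a) is a nonlinear analogue. Theorem 1.4(b) has a different cause, namely infinitely many sign constraints acting on a finite-dimensional space.

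Theorem 1.3 is proved in section 2, and Theorem 1.4 and Corollary 1.5 in section 3. Section 4 gives examples outside the scope of [6, 8, 13].

## 2 Proof of Theorem 1.3

We use standard facts on projections, proximal maps and subdifferentials from [2]. For $h\in H$, with the notation (1.4), define

$$R(x):=\sum_k(\omega_k|x_k|-v_kx_k),\qquad q(x):=\sum_k(\omega_k-|v_k|)|x_k|.$$

All summands are nonnegative, and $q\le R$. The zero set of $R$ is the closed convex cone

$$C:=\{x\in E_J:v_kx_k\ge0\text{ for all }k\}.$$

When $S\ne\emptyset$, we write $G:=F-\min F$. Identity (2.1) below is the Bregman–Taylor decomposition of [6].

**Lemma 2.1.** *The following assertions hold:*

(a) *$P_D(r+Kc)=r$ for any $c\in C$;*

(b) *$S=\{y\in C:Ky=h-r\}$;*

(c) *if $y\in S$, then $S=C\cap(y+W)$ and*
$$G(x)=\tfrac12\|K(x-y)\|^2+R(x)\quad\text{for any }x\in l_N^2. \tag{2.1}$$

*Proof.* Suppose that $r'\in D$ and $p(c)=\langle K^*r',c\rangle$. For any $r''\in D$ we have
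$$\langle Kc,r''-r'\rangle\le p(c)-p(c)=0,$$
and so $P_D(r'+Kc)=r'$. Taking $r'=r$ gives (a).

The optimality condition $K^*(h-Ky)\in\partial p(y)$ says that $r':=h-Ky$ lies in $D$ and satisfies $p(y)=\langle K^*r',y\rangle$. By the preceding observation this forces $r'=P_D(h)=r$, and then $R(y)=0$. Conversely, any $y\in C$ with $Ky=h-r$ satisfies the optimality condition. This proves (b) and, since $C\subseteq E_J$, the first part of (c). Finally, (2.1) follows by expanding $\|Kx-h\|^2=\|K(x-y)-r\|^2$ and using $p(y)=\langle v,y\rangle$. □

**Lemma 2.2.** *Let (1.7) hold and let $y\in S$. Then*
$$\|u^{n+1}-y\|^2+\tau_nG(u^{n+1})\le\|u^n-y\|^2\quad\text{for any }n\ge0. \tag{2.2}$$
*In particular, $\|u^n-y\|$ and $\operatorname{dist}(u^n,S)$ are nonincreasing.*

*Proof.* Put
$$g:=u^n-s_nK^*K(u^n-y),\qquad a:=\|K(u^n-y)\|,\qquad b:=\|u^{n+1}-g\|.$$
Since $u^{n+1}=\mathbf S_{s_n\omega}(g+s_nv)$, this point minimizes $x\mapsto\|x-g\|^2+2s_nR(x)$. Strong convexity of that function and $R(y)=0$ yield

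$$\|u^{n+1}-y\|^2+b^2+2s_nR(u^{n+1})\le\|g-y\|^2\le\|u^n-y\|^2-\tau_na^2. \tag{2.3}$$

Moreover,
$$K(u^{n+1}-y)=K(u^{n+1}-g)+(\mathrm{Id}-s_nKK^*)K(u^n-y),$$
and this vector has norm at most $\|K\|b+a$. Thus (2.1) gives
$$G(u^{n+1})\le a^2+\|K\|^2b^2+R(u^{n+1}).$$
As $\tau_n\|K\|^2\le1$ and $\tau_n\le2s_n$, inequality (2.2) follows from (2.3). □

The next lemma takes the place of the finiteness of $J$. Its proof follows the compactness argument of the Peetre–Tartar lemma (see [12]).

**Lemma 2.3.** *Let $(K,\omega)$ be coercive and $h\in H$. Then $V:=W\cap Z^\perp$ is finite-dimensional, and there is $\kappa_0>0$ such that*
$$\operatorname{dist}(x,W)\le\kappa_0\big(\|Kx\|+q(x)\big)\quad\text{for any }x\in l_N^2. \tag{2.4}$$

*Proof.* We claim that no weakly null sequence of unit vectors $x^i\in Z^\perp$ satisfies $\|Kx^i\|+q(x^i)\to0$. Indeed, for such a sequence and any $m$,

$$p(x^i)=q(x^i)+\sum_k|v_k||x_k^i|\le q(x^i)+\sum_{k\le m}|v_k||x_k^i|+\Big(\sum_{k>m}v_k^2\Big)^{1/2}.$$

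Letting $i\to\infty$ and then $m\to\infty$ gives $p(x^i)\to0$, contrary to (1.5).

Both $K$ and $q$ vanish on $W$. By the claim, $V$ contains no infinite orthonormal sequence, so $\dim V<\infty$.

Both sides of (2.4) are positively homogeneous and invariant under translations by $W$. If (2.4) fails for every $\kappa_0$, there are therefore unit vectors $x^i\in W^\perp\subseteq Z^\perp$ with $\|Kx^i\|+q(x^i)\to0$. Any weak cluster point $x$ satisfies $Kx=0$ and $x_k=0$ for $k\notin J$, so $x\in W\cap W^\perp=\{0\}$. Thus $\{x^i\}$ is weakly null, which contradicts the claim. □

For a coercive pair, $F$ is proper, convex, lower semicontinuous and coercive on $Z^\perp$, and it is invariant under $Z$. Hence $S\ne\emptyset$ for every $h$. For $y\in S$ we have $S+W=y+W$ and $q(x-y)=q(x)\le R(x)$. Therefore (2.1) and (2.4) give

$$\operatorname{dist}(x,S+W)\le\kappa_0\big(\sqrt{2G(x)}+G(x)\big)\quad\text{for any }x\in l_N^2. \tag{2.5}$$

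**Lemma 2.4.** *Let $(K,\omega)$ be coercive and have the RSP at $h$. Then there is $\mu>0$ such that*
$$G(x)\ge\frac{\mu\operatorname{dist}(x,S)^2}{\max\{1,\operatorname{dist}(x,S)\}}\quad\text{for any }x\in l_N^2. \tag{2.6}$$

*Proof.* The function $\rho$ is 1-Lipschitz, being the norm of a vector whose $k$-th coordinate is a 1-Lipschitz function of $x_k$. Also,
$$\rho(x)^2\le\sum_{k:\,v_kx_k<0}\omega_k|x_k|\le R(x)\le G(x).$$

Let $d:=\operatorname{dist}(x,S)\le1$ and $y:=P_{S+W}(x)$. Since $P_{S+W}$ is nonexpansive and fixes $S$, we have $\operatorname{dist}(y,S)\le1$. By (1.6),
$$d\le\|x-y\|+\kappa\rho(y)\le(1+\kappa)\|x-y\|+\kappa\sqrt{G(x)}.$$
If $G(x)\le1$, then (2.5) gives $d\le(3(1+\kappa)\kappa_0+\kappa)\sqrt{G(x)}$. If $G(x)>1$, then $d\le\sqrt{G(x)}$. So (2.6) holds for $d\le1$, with
$$\mu:=\max\{1,3(1+\kappa)\kappa_0+\kappa\}^{-2}.$$

If $d>1$, the point $x':=P_S(x)+(x-P_S(x))/d$ is at distance $1$ from $S$. Convexity gives $G(x)\ge dG(x')\ge\mu d$. □

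To describe the sign constraints on $W$, put
$$\sigma_k:=\operatorname{sign}(v_k)\in\{-1,1\},\qquad a^k:=\sigma_kP_V(e_k)\qquad\text{for }k\in J\cap I_+.$$
Since $W=V\oplus Z$ and the vectors of $Z$ vanish on $I_+$,

$$\sigma_kw_k=\langle a^k,w\rangle\quad\text{for any }w\in W\text{ and }k\in J\cap I_+. \tag{2.7}$$

Define
$$A:=\{k\in I_+:w_k\ne0\text{ for some }w\in W\}=\{k\in J\cap I_+:a^k\ne0\}.$$
For a coercive pair, $V$ has a finite orthonormal basis. Consequently $\sum_k\|a^k\|^2\le\dim V$, and the FKP holds at $h$ if and only if $A$ is finite.

We shall use Hoffman's bound [11]. It states that, in a finite-dimensional space, the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant times the Euclidean norm of the violations.

**Lemma 2.5.** *For a coercive pair, the FKP at $h$ implies the RSP at $h$.*

*Proof.* Fix $\bar y\in S$, and let $y=\bar y+w$ with $w\in W$. For $k\notin A$ we have $v_ky_k=v_k\bar y_k\ge0$. By Lemma 2.1(c), $y\in S$ if and only if
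$$\sigma_ky_k=|\bar y_k|+\langle a^k,P_V(w)\rangle\ge0\quad\text{for all }k\in A.$$
This is a consistent finite system on $V$. Hoffman's bound gives a constant $\kappa_1$, independent of $y$, with
$$\operatorname{dist}(y,S)\le\kappa_1\Big(\sum_{k\in A:\,v_ky_k<0}y_k^2\Big)^{1/2}.$$
If $\operatorname{dist}(y,S)\le1$ and $v_ky_k<0$, then $|y_k|\le1$, because $S\subseteq C$. In that case
$$|y_k|\le\max\{1,1/\omega_k\}\min\{|y_k|,\omega_k\}.$$
Since $A$ is a finite subset of $I_+$, (1.6) follows. □

From now on we indicate the dependence on $h$ when needed.

**Lemma 2.6.** *Let $(K,\omega)$ be coercive and $h_0\in H$.*

(a) *$W(h)\subseteq W(h_0)$ for all $h$ near $h_0$.*

(b) *If $W(h)=W(h_0)$ for all $h$ near $h_0$, then the FKP holds at $h_0$.*

*Proof.* Symbols without an argument refer to $h_0$.

(a) The map $h\mapsto v(h)$ is continuous, so $\kappa_0\|v(h)-v\|\le1/2$ for $h$ near $h_0$. Let $w\in W(h)$. Then $Kw=0$, and $\omega_k=|v_k(h)|$ on the support of $w$. Hence

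$$q(w)=\sum_{k\notin J}\big(|v_k(h)|-|v_k|\big)|w_k|\le\|v(h)-v\|\operatorname{dist}(w,E_J)\le\|v(h)-v\|\operatorname{dist}(w,W).$$

By (2.4), $\operatorname{dist}(w,W)\le\frac12\operatorname{dist}(w,W)$, that is, $w\in W$.

(b) Let $W(h)=W$ on an open ball $O$ centered at $h_0$. Then $A\subseteq J(h)$ for $h\in O$. For $k\in A$, the continuous function $v_k(\cdot)$ takes only the values $\pm\omega_k$ on $O$, so it is constant there.

Suppose that $A$ is infinite, and fix $\bar y\in S$. Choose $k_1<k_2<\cdots$ in $A$ with $|\bar y_{k_j}|+\|a^{k_j}\|\le4^{-j}$. Put

$$x:=-t\sum_{j\ge1}2^{-j}\sigma_{k_j}e_{k_j},\qquad h:=h_0+Kx,$$

where $t>0$ is so small that $h\in O$. Firm nonexpansiveness of $P_D$ gives

$$\|r(h)-r\|^2\le\langle r(h)-r,Kx\rangle=\langle v(h)-v,x\rangle=0.$$

Thus $h$ and $h_0$ have the same $r$, $J$ and $C$. Take $y\in S(h)$. By Lemma 2.1(b), $y\in C$ and $Ky=K(\bar y+x)$, so $w:=y-\bar y-x$ lies in $W$. By (2.7),

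$$0\le\sigma_{k_j}y_{k_j}=|\bar y_{k_j}|-t2^{-j}+\langle a^{k_j},w\rangle\le(1+\|w\|)4^{-j}-t2^{-j}.$$

This is impossible for large $j$. Hence $A$ is finite. □

*Proof of Theorem 1.3.* (a) The coordinates in $I_0$ are not thresholded. So for $z\in Z$,
$$\langle u^{n+1}-u^n,z\rangle=-s_n\langle Ku^n-h,Kz\rangle=0.$$
Choose $y\in S$ with $P_Z(y)=P_Z(u^0)$. Then $\{u^n-y\}$ lies in $Z^\perp=V\oplus W^\perp$, and it is bounded by Lemma 2.2.

By (2.2), $\sum_n\tau_nG(u^{n+1})<\infty$. In view of (1.7), $G(u^n)\to0$ along a subsequence. Along it, the $W^\perp$-component of $u^n-y$ tends to $0$ by (2.5). Since $\dim V<\infty$, a further subsequence converges in norm to some $u^*$, and $u^*\in S$ by lower semicontinuity. As $\|u^n-u^*\|$ is nonincreasing, the whole sequence converges to $u^*$.

(b) Let $y:=P_S(u^{n+1})$. Lemma 2.2 gives $\|u^*-y\|\le\|u^{n+1}-y\|$, and hence
$$\|u^{n+1}-u^*\|\le2\operatorname{dist}(u^{n+1},S).$$
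Since also $\operatorname{dist}(u^{n+1},S)\le\operatorname{dist}(u^0,S)$, Lemma 2.4 yields
$$G(u^{n+1})\ge\frac{\mu\|u^{n+1}-u^*\|^2}{4\max\{1,\operatorname{dist}(u^0,S)\}}.$$
Inserting this in (2.2), with $u^*$ in place of $y$, gives (1.8). Under (1.3) we have $\inf_n\tau_n>0$.

(c) The implication is Lemma 2.5, and openness follows from Lemma 2.6(a). For density, let $O\subseteq H$ be open and nonempty, and choose $h_0\in O$ minimizing $\dim V(h)$ over $O$. By Lemma 2.6(a) and minimality, $V(h)=V(h_0)$ for $h$ near $h_0$. Thus $W(h)=W(h_0)$ near $h_0$, and Lemma 2.6(b) gives the FKP at $h_0$. □

## 3 Proofs of Theorem 1.4 and Corollary 1.5

Throughout this section (1.7) holds. By Remark 1.2(ii), the hypotheses of Theorem 1.4 force $N=\infty$. Put

$$U_n:=T_{n-1}\circ\cdots\circ T_0,\qquad\eta(x):=\frac{2}{\|K\|}\big(\|Kx\|+\sqrt{p(x)}\big).$$

The function $\eta$ is subadditive along norm convergent series. The next lemma says that the iteration almost commutes with translations for which $\eta$ is small.

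**Lemma 3.1.** *For any $u,x\in l_N^2$ and $n\ge1$,*
$$\|U_n(u+x)-U_n(u)-x\|\le n\eta(x).$$

*Proof.* Fix $m\ge0$, and write $s:=s_m$ and $g:=u-sK^*(Ku-h)$. Since $\mathbf S_{s\omega}$ is nonexpansive,
$$\|T_m(u+x)-\mathbf S_{s\omega}(g+x)\|\le s\|K\|\|Kx\|.$$
The map $\mathrm{Id}-\mathbf S_{s\omega}$ projects the $k$-th coordinate onto $[-s\omega_k,s\omega_k]$. Therefore
$$\|\mathbf S_{s\omega}(g+x)-\mathbf S_{s\omega}(g)-x\|^2\le\sum_k\min\{|x_k|,2s\omega_k\}^2\le2sp(x).$$
As $s\le2/\|K\|^2$, we obtain $\|T_m(u+x)-T_m(u)-x\|\le\eta(x)$ for every $u$. Each $T_m$ is nonexpansive, so the assertion follows by induction on $n$. □

*Proof of Theorem 1.4(a).* The proof is a gliding hump construction. Since (1.5) fails, there are unit vectors $x^i\in Z^\perp$ with $\|Kx^i\|+p(x^i)\to0$. Their weak cluster points lie in $Z\cap Z^\perp$, so $\{x^i\}$ is weakly null.

We first find weakly null unit vectors $f^i$ such that

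$$\langle f^i,x^i\rangle\ge\tfrac12\quad\text{and}\quad\langle f^i,y\rangle\le0\ \text{ for any }y\in S. \tag{3.1}$$

If $h=0$, then $S=Z$, and we take $f^i:=x^i$.

Otherwise $I_0$ is finite, so $\|P_{E_{I_+}}(x^i)\|\to1$. Set $\sigma_k:=1$ for $k\in I_+\setminus J$. Then $\sigma_ky_k\ge0$ for all $k\in I_+$ and $y\in S$. Let $g^i$ be the restriction of $x^i$ to $\{k\in I_+:\sigma_kx_k^i<0\}$. After discarding finitely many terms and replacing $x^i$ by $-x^i$ where necessary, we have $\|g^i\|\ge1/2$. Then $f^i:=g^i/\|g^i\|$ satisfies (3.1). It is weakly null because $|f_k^i|\le2|x_k^i|$.

Put $t_j:=7\cdot8^{-j}\Theta$ for $j\ge0$. Choose $1\le n_0<n_1<\cdots$ such that $\theta_n\le8^{-j-1}\Theta$ for $n>n_j$. Start with any $b^0\in S$. Given $b^j$, choose $i_j$ so large that

$$n_j\eta(t_jx^{i_j})\le t_j/8\quad\text{and}\quad|\langle f^{i_j},b^j\rangle|\le t_j/14,$$

and set $b^{j+1}:=b^j+t_jx^{i_j}$. Let $u^0:=\lim_jb^j$. Then $\|u^0-b^0\|\le8\Theta$, and

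$$n_j\eta(u^0-b^j)\le\sum_{l\ge j}n_l\eta(t_lx^{i_l})\le\frac{t_j}{7}.$$

Taking $j=0$ shows that $p(u^0)<\infty$. Lemma 3.1 controls the effect of $u^0-b^j$ on the first $n_j$ iterates:

$$\|u^{n_j}-U_{n_j}(b^j)-(u^0-b^j)\|\le t_j/7. \tag{3.2}$$

The vector $U_{n_j}(b^j)$ is determined before $i_j$ is chosen. As $\{f^i\}$ is weakly null, we may and do require in the choice of $i_j$ that also
$$|\langle f^{i_j},U_{n_j}(b^j)\rangle|\le t_j/14.$$
Combining this with (3.1) and (3.2), we obtain

$$\operatorname{dist}(u^{n_j},S)\ge\langle f^{i_j},u^{n_j}\rangle\ge-\frac{t_j}{14}+\frac{t_j}2-\sum_{l>j}t_l-\frac{t_j}7=\frac{t_j}7=8^{-j}\Theta.$$

Given $n$, let $j$ be the least index with $n\le n_j$. By Lemma 2.2, $\operatorname{dist}(u^n,S)\ge8^{-j}\Theta\ge\theta_n$. □

For part (b), we perturb the datum infinitely many times. Each perturbation is too small to disturb a long initial part of the orbit, yet it moves the solution set away from that part by a prescribed amount.

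*Proof of Theorem 1.4(b).* Fix $u^0$, and let $r,v,W,V,C,A$ refer to $h_0$. For $c\in C$, consider the datum $h=r+Kc$. By Lemma 2.1, $P_D(h)=r$, and the solution set is
$$S_c:=C\cap(c+W).$$
Let $u^n(c)$ be the corresponding iterates from $u^0$, and put $\Delta_n(c):=c-u^n(c)$. Each $\Delta_n$ is continuous on $C$.

By Theorem 1.3(a), the limit $\Delta(c):=\lim_n\Delta_n(c)$ exists, with $\Delta(c)\in W$ and $c-\Delta(c)\in C$. By Lemma 2.2,

$$\|\Delta(c)-w\|\le\|\Delta_n(c)-w\|\quad\text{whenever }n\ge0,\ w\in W\text{ and }c-w\in C. \tag{3.3}$$

*Step 1: the first datum.* The set $A$ is infinite and $V$ is finite-dimensional. So there are an infinite set $\Lambda\subseteq A$ and a unit vector $z\in V$ such that $a^k/\|a^k\|\to z$ as $k\to\infty$ in $\Lambda$.

Let $z^+$ be the restriction of $z$ to $\{k:v_kz_k>0\}$. Both $z^+$ and $z^+-z$ lie in $C$. By (2.7), $\sigma_kz_k>0$ for large $k\in\Lambda$, so $z^+\ne0$. Hence $\|z^+-z\|=1-4\beta$ for some $\beta\in(0,1/4]$.

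Choose $M>0$ with $\beta M\ge\|u^0\|$ and $\beta^2M\ge10\Theta$, and put
$$\varepsilon_j:=2^{-j}\beta/10,\qquad\delta_j:=\varepsilon_j\beta M.$$
Note that $\delta_0\ge\Theta$. We shall construct points $c^j\in C$ such that $d^j:=\Delta(c^j)$ satisfies

$$\|d^j-Mz\|\le(1-2\beta-2^{-j}\beta)M. \tag{3.4}$$

For $c^0:=Mz^+$, this follows from (3.3) with $n=0$ and $w=Mz$. Observe that (3.4) implies

$$\|d^j\|\le2M\quad\text{and}\quad\langle z,d^j\rangle>2\beta M. \tag{3.5}$$

*Step 2: the induction.* Suppose that $c^j\in C$ satisfies (3.4) and, if $j\ge1$, lies in the interior of the ball $O_{j-1}$ chosen at the previous stage. Choose $n_j$, larger than all earlier ones, such that
$$\|\Delta_{n_j}(c^j)-d^j\|<\delta_j\quad\text{and}\quad\theta_n\le\delta_{j+1}\ \text{ for }n>n_j.$$
By continuity, there is a closed ball $O_j$ centered at $c^j$, of radius in $(0,2^{-j}]$ and contained in $O_{j-1}$ if $j\ge1$, such that

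$$\|\Delta_{n_j}(c)-d^j\|\le\delta_j\quad\text{for any }c\in O_j\cap C. \tag{3.6}$$

Next choose $k=k_j\in\Lambda$, larger than all earlier ones, such that

$$\sigma_kd_k^j=\langle a^k,d^j\rangle\ge2\beta M\|a^k\| \tag{3.7}$$

and such that
$$c^{j+1}:=c^j+\big((1-\varepsilon_j)d_k^j-c_k^j\big)e_k$$
lies in the interior of $O_j$. Every large $k\in\Lambda$ has both properties, by (3.5) and because $c_k^j,d_k^j\to0$ as $k\to\infty$. By (3.7), $c^{j+1}\in C$.

The vector $c^{j+1}-(1-\varepsilon_j)d^j$ has $k$-th coordinate zero. Its other coordinates are those of $\varepsilon_jc^j+(1-\varepsilon_j)(c^j-d^j)\in C$. So it lies in $C$, and (3.3) applies with $c=c^{j+1}$, $n=n_j$ and $w=(1-\varepsilon_j)d^j$. Together with (3.6), this gives
$$\|d^{j+1}-(1-\varepsilon_j)d^j\|\le\delta_j+\varepsilon_j\|d^j\|.$$
Consequently,
$$\|d^{j+1}-d^j\|\le\delta_j+2\varepsilon_j\|d^j\|\le5\varepsilon_jM=2^{-j-1}\beta M.$$
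This proves (3.4) for $j+1$.

*Step 3: the limit.* The points $c^j$ converge to some $c\in C$ that lies in every $O_j$. The coordinate $k_j$ is changed only at stage $j$, so $c_{k_j}=(1-\varepsilon_j)d_{k_j}^j$.

Let $h:=r+Kc$, and let $y=c-w\in S_c$ with $w\in W$. For $k=k_j$, the inequality $\sigma_ky_k\ge0$ reads
$$\langle a^k,w\rangle\le(1-\varepsilon_j)\langle a^k,d^j\rangle.$$
By (3.7),
$$\|d^j-w\|\ge\frac{\langle a^k,d^j-w\rangle}{\|a^k\|}\ge2\varepsilon_j\beta M=2\delta_j.$$
Now (3.6) gives $\|u^{n_j}(c)-y\|=\|w-\Delta_{n_j}(c)\|\ge\delta_j$. Hence $\operatorname{dist}(u^{n_j}(c),S_c)\ge\delta_j$.

Given $n$, let $j$ be the least index with $n\le n_j$. By Lemma 2.2, $\operatorname{dist}(u^n(c),S_c)\ge\delta_j\ge\theta_n$. □

*Proof of Corollary 1.5.* Theorem 1.3 gives the sufficiency in (a) and (c), and (i)⇒(ii) in (b). The implication (ii)⇒(iii) is trivial. Theorem 1.4, with $\theta_n:=1/(8n+8)$, gives the necessity in (a), the implication (iii)⇒(i) in (b), and the necessity of coercivity in (c).

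It remains to derive the RSP in (c). Let $y\in S+W$ with $\operatorname{dist}(y,S)\le1$, and start the ISTA at $u^0=y$. Since $Ky=h-r$, we have $u^1=\mathbf S_{s_0\omega}(y+s_0v)$. Since $y\in E_J$, a coordinatewise computation gives

$$|u_k^1-y_k|=\begin{cases}\min\{|y_k|,2s_0\omega_k\},&\text{if }v_ky_k<0,\\0,&\text{otherwise.}\end{cases}$$

Therefore
$$(1-\lambda)\operatorname{dist}(y,S)\le(1-\lambda)\|y-u^*\|\le\|u^1-y\|\le\max\{1,2s_0\}\rho(y),$$
which is (1.6). □

## 4 Examples

In this section $N=\infty$, $H=l^2$, and the step sizes satisfy (1.3). The first two examples give exact conditions on the weights. The third separates coercivity, the FKP and the RSP.

**Example 4.1.** Let $(Ku)_k:=u_k-u_{k+1}$. This operator is injective, so $Z=\{0\}$ and the FKP holds at every $h$. We claim that the ISTA converges Q-linearly for all $h$ and $u^0$ if and only if there are $m\in\mathbb N$ and $\delta>0$ such that

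$$\max_{i\le k<i+m}\omega_k\ge\delta\quad\text{for any }i\in\mathbb N. \tag{4.1}$$

By Corollary 1.5(a), it suffices to show that (4.1) is equivalent to coercivity. Assume (4.1), and let $k(i)$ attain the maximum. Then
$$|x_i|\le|x_{k(i)}|+\sum_{l=i}^{i+m-1}|(Kx)_l|.$$
Each index occurs as $k(i)$ at most $m$ times, so $\|x\|\le\sqrt m\,p(x)/\delta+m\|Kx\|$.

If (4.1) fails, then for each $m$ there are $m$ consecutive indices with weights below $1/m$. Their normalized indicator vector $x$ satisfies $\|Kx\|\le\sqrt{2/m}$ and $p(x)\le1/\sqrt m$, so (1.5) fails.

Thus, although $K$ does not have closed range, a unit weight on every $m$-th coordinate suffices for linear convergence, even if all other weights are zero.

**Example 4.2.** Let $B_j:=\{2^j,\dots,2^{j+1}-1\}$ for $j\ge0$. Let $\Pi$ be the orthogonal projection onto the sequences that are constant on each $B_j$. Take
$$K:=\mathrm{Id}-\Pi,\qquad\omega_k:=k^{-\alpha},\quad\alpha>0.$$
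The weights tend to zero, and $\ker K$ is infinite-dimensional.

Let $\alpha\le1/2$. Then
$$\|\Pi x\|\le\sum_j2^{-j/2}\sum_{k\in B_j}|x_k|\le\sqrt2\,p(x),$$
so the pair is coercive. Since $\sum_{k\in B_j}\omega_k^2\ge1/2$ and $\sum_{k\in J}\omega_k^2\le\|v\|^2$, the set $J$ contains only finitely many entire blocks. Hence every vector of $W$ has finite support, and the ISTA converges Q-linearly for all $h$ and $u^0$.

Let $\alpha>1/2$. The normalized indicator vector $x$ of $B_j$ satisfies $Kx=0$ and $p(x)\le2^{j(1/2-\alpha)}$, so the pair is not coercive. By Theorem 1.4(a), every $h$ with $S\ne\emptyset$ admits arbitrarily slow orbits. The threshold is therefore exactly $\alpha=1/2$.

Minimizers here can have infinite support. Put
$$r:=\sum_{j\ge1}\omega_{2^j+1}(e_{2^j+1}-e_{2^j}),\qquad c:=\sum_{j\ge1}2^{-j}e_{2^j+1}.$$
Then $K^*r=r\in D$, $J=\{2^j+1:j\ge1\}$, $W=\{0\}$ and $c\in C$. By Lemma 2.1, $S=\{c\}$ for $h=r+Kc$. So the linear rate for $\alpha\le1/2$ cannot come from identification of a finite support.

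**Example 4.3.** Let $\omega_k:=2^{-k}$ and $z:=(-\frac16,\frac14,\frac18,\frac1{16},\dots)$, so that $\langle\omega,z\rangle=0$ and $\|z\|=1/3$. Let $K$ be the orthogonal projection onto $z^\perp$. Since $z$ has infinite support, $K$ has the FBI property.

Writing $x=Kx+tz$, we find
$$|t|/6\le|x_1|+\|Kx\|\le2p(x)+\|Kx\|,$$
so the pair is coercive. By Theorem 1.3, the ISTA converges in norm for all $h$, and Q-linearly for an open dense set of $h$.

At $h_0:=\omega$, however, we have $r=v=\omega$, $J=\mathbb N$ and $W=\operatorname{span}\{z\}$, so the FKP fails. By Theorem 1.4(b), suitable data make the ISTA arbitrarily slow even from $u^0=0$. Hence, without (1.2), the FBI property does not ensure linear convergence, even for a coercive problem.

Finally, let $c:=(|z_k|)$ and $h:=\omega+Kc$. The FKP fails at this $h$ too, and $S=\{c+tz:|t|\le1\}$. For $y=c+tz$ with $|t|>1$ we have $\operatorname{dist}(y,S)=(|t|-1)/3$. The first two coordinates give
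$$\rho(y)\ge\min\{(|t|-1)/6,\ 1/4\}.$$
So the RSP holds at $h$ with $\kappa=4$, and the ISTA converges Q-linearly for this datum. Thus, for a coercive pair, the RSP at a single datum is strictly weaker than the FKP.
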